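# Optimal Lipschitz Stability of Randomized Approximate Solutions to Stochastic Quasi-Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parametric stochastic quasi-variational inequality problem (SQVIP) on a compact convex subset $\mathcal Y$ of the unit ball of $\mathbb R^m$. The data are continuous in the decision and Lipschitz in the parameter and the scenario. The operator is bounded, and the cone constraint is convex and satisfies a uniform Slater condition. No monotonicity, uniqueness or metric regularity is assumed. We prove that a probability distribution over points of natural residual at most $\varepsilon$ can be chosen to depend Lipschitz continuously, in the Kantorovich metric, on the parameter and on the underlying measure in the 2-Wasserstein metric. The constant is $O(w(\mathcal Y)/\varepsilon^2)$, where $w$ is the Gaussian width, whatever the dimensions of the parameter and the scenario. Among bounds free of those two dimensions, this is optimal for the Euclidean ball when $m$ is large and $\varepsilon$ is small. There the best constant has order $\sqrt m/\varepsilon^2$, whereas for the usual pseudometric of stochastic programming it has order $m/\varepsilon^2$. The results concern existence and do not provide efficient algorithms.

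**Key words.** Stochastic quasi-variational inequality, quantitative stability, randomized selection, Wasserstein metric, Gaussian width

**AMS Subject Classifications.** 90C15, 90C31, 90C33.

## 1 Introduction

Let $\mathcal Y$ be a nonempty compact convex subset of the closed unit ball of $\mathbb R^m$, and let $\mathcal K$ be a closed convex cone in a Euclidean space $W$. Given a parameter $x\in\mathbb R^n$ and the distribution $P$ of a random vector $\xi\in\mathbb R^k$, the SQVIP asks for $y\in\mathcal Y$ with

$$0\in \mathbb E_P[F(x,y,\xi)]+\mathcal N_{\Gamma_P(x,y)}(y),\qquad \Gamma_P(x,y):=\{z\in\mathcal Y:\mathbb E_P[G(x,y,z,\xi)]\in\mathcal K\}. \tag{1.1}$$

Write $a=(P,x)$ for the data. The solutions are the zeros of the natural residual

$$r_a(y):=\big\|y-\Pi_{\Gamma_P(x,y)}\big(y-\mathbb E_P[F(x,y,\xi)]\big)\big\|,$$

and we call $y\in\mathcal Y$ an *$\varepsilon$-solution* if $r_a(y)\le\varepsilon$.

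Zhang, Xu and Zhang [24] asked how far the solutions of (1.1) move when $P$ and $x$ change. They proved a Hölder estimate for the natural map and deduced a one-sided bound on the solution set. The modulus in that bound depends on the problem. It becomes a power when the natural map is metrically regular or a local Lipschitz homeomorphism.

Other stability results also rest on regularity or special structure. See [14] for stochastic generalized equations, [9] for conic programs and [22] for generalized Nash games. For quasi-variational inequalities, stability is known under smallness conditions [23] or order conditions [1, 8]. For convex stochastic programs, Römisch and Wets [19] showed that passing to approximate solutions gives Lipschitz stability.

We ask what stability is available without such conditions. An exact solution of one problem is an approximate solution of all nearby problems, so the difficulty is global: one must choose a solution for every $a$ consistently, with no nominal problem as a reference. This matters, for example, when agents with slightly different estimates of $P$ have to settle on the same equilibrium. A continuous deterministic choice need not exist (Example 3.1), so we allow randomization.

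**Definition 1.1** An *$\varepsilon$-selection* on a set $\mathcal U$ of data is a family $(\mu_a)_{a\in\mathcal U}$ of probability measures on $\mathcal Y$ such that $\mu_a$ is concentrated on the $\varepsilon$-solutions for $a$.

Two methods for constructing stable randomized choices are well known. Random perturbations and random partitions of the input space [13] give constants depending on the dimension or cardinality of that space. Here the input includes a probability measure, so its dimension is infinite. The exponential mechanism [16] works for any input space, but its constant is at least of order $m$ on the ball. For Lipschitz randomized algorithms in combinatorial optimization, see [12].

The main contributions are as follows.

- We show that an arbitrary map from a 2-Wasserstein space over a Hilbert space into a compact set $Y\subset\mathbb R^m$ can be smoothed, by randomizing among its nearby values, with a Lipschitz constant governed by the Gaussian width of $Y$ alone (Theorem 2.1). Under Assumptions 3.1 and 3.2, this gives an $\varepsilon$-selection with
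$$\mathcal W_1(\mu_{(P,x)},\mu_{(Q,x')})\le \frac{C\,w(\mathcal Y)}{\varepsilon^2}\big(\mathcal W_2(P,Q)+\|x-x'\|\big), \tag{1.2}$$
where $C$ does not depend on $m,n,k$ or $\mathcal K$ (Theorem 4.1).

- We prove matching lower bounds among constants independent of $n$ and $k$, for large $m$ and small $\varepsilon$ (Theorem 4.2 and Corollary 4.1). The estimate (1.2) is optimal for the Euclidean ball and the $\ell_1$ ball. It is optimal up to a factor $\log m$ for every symmetric $\mathcal Y$ of circumradius one whose width is at least a large multiple of $\log m$. For the pseudometric of [24], the optimal constant on the Euclidean ball has order $m/\varepsilon^2$. These bounds hold already for $F(y)=y-e$ with a fixed vector $e$ and one second-order cone constraint.

- We apply the results to the choice of a common equilibrium from inexact data and to mathematical programs with SQVIP constraints.

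Several ingredients are borrowed. The duality between Lipschitz maps and reversible Markov chains is due to Ball [3]. Entropy increments are used to control differences of transition laws in [4], and shifted multiscale entropies appear in [6]. The lower bound embeds a path in a fixed point problem, following Hirsch, Papadimitriou and Vavasis [10] and Rubinstein [20]. It also uses the replacement argument of Bousquet and Elisseeff [5].

Section 2 states the smoothing theorem, and Section 3 treats existence of solutions and perturbation of the residual. Section 4 contains the stability results and Section 5 the applications. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean unless indicated otherwise, and $\mathcal B_W$ is the closed unit ball of $W$. For $p\ge1$, the Wasserstein distance is
$$\mathcal W_p(P,Q):=\inf\,(\mathbb E\|\xi-\xi'\|^p)^{1/p},$$
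where the infimum is over all couplings of $P$ and $Q$. The Kantorovich metric $\mathcal W_1$ also equals the supremum of $\int f\,d(P-Q)$ over 1-Lipschitz functions $f$.

The Gaussian width of a bounded set $Y\subset\mathbb R^m$ is $w(Y):=\mathbb E\sup_{y\in Y}\langle g,y\rangle$, with $g$ standard normal. It is at most $\sqrt m$ for the Euclidean unit ball and at most $\sqrt{2\log M}$ for the convex hull of $M$ unit vectors.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $\asymp$ for equality up to absolute factors.

### 2.2 Some basic results

We use three classical facts.

*Majorizing measure theorem* [21, Chapter 2]. Every finite $T\subset\mathbb R^m$ has successively finer partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots$ with $|\mathcal A_j|\le2^{2^j}$ and
$$\max_{y\in T}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(y)\le C\,w(T).$$
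Here $A_j(y)$ is the cell of $\mathcal A_j$ containing $y$. The sequence may be taken to end with the partition into singletons.

*Dudley's bound* [21, Chapter 2]. If a subset $Z$ of the unit ball of $\mathbb R^m$ is covered by $N_j$ balls of radius $2^{-j}$, with $N_1\le N_2\le\cdots$, then for every $J\ge1$,
$$w(Z)\le C\sum_{j=1}^J2^{-j}\sqrt{\log N_j}+2^{-J}\sqrt m.$$

*Schoenberg's theorem* [17]. For $1\le p\le2$ there is a map $\iota$ from $\mathbb R^k$ into a separable Hilbert space with $\|\iota(\xi)-\iota(\xi')\|^2=\|\xi-\xi'\|^p$.

The next lemma is a maximal version of the Markov type 2 property of Wasserstein space, due to Ohta [18]. Its proof, given in the appendix, uses the Lyons–Zheng martingale decomposition as in [15].

**Lemma 2.1** *Let $(P_a)$ be a finite family of probability measures with finite second moments on a separable Hilbert space, and put $\rho(a,b):=\mathcal W_2(P_a,P_b)$. Let $(q_a)$ be a positive probability vector, and let $\beta_{ab}=\beta_{ba}\ge0$ with $\beta_{aa}=0$. The continuous time Markov chain $(a_s)$ with initial law $q$ and jump rates $\beta_{ab}/q_a$ satisfies*
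$$\mathbb E\sup_{s\le t}\rho(a_0,a_s)^2\le7t\sum_{a,b}\beta_{ab}\,\rho(a,b)^2 .$$

### 2.3 Quantitative stability of randomized selections

Let $(\mathcal U,\rho)$ be a pseudometric space, let $Y\subset\mathbb R^m$ be compact, and let $\ell:\mathcal U\to Y$ be any map. A *smoothing* of $\ell$ is a family of probability measures $(\mu_a)_{a\in\mathcal U}$ such that $\mu_a$ is concentrated on
$$Y_a:=\operatorname{cl}\{\ell(b):\rho(a,b)\le1\}.$$

**Theorem 2.1**

*(i) Suppose that $\rho(a,b)=\mathcal W_2(P_a,P_b)$, where the $P_a$ are probability measures with finite second moments on a separable Hilbert space. Then $\ell$ has a smoothing with*
$$\mathcal W_1(\mu_a,\mu_b)\le C\,w(Y)\,\rho(a,b)\qquad\forall a,b\in\mathcal U.$$

*(ii) If $\rho$ is arbitrary and $Y$ lies in the unit ball, then $\ell$ has a smoothing with $\mathcal W_1(\mu_a,\mu_b)\le Cm\,\rho(a,b)$ for all $a,b\in\mathcal U$.*

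The proof is in the appendix. Part (ii) is a multiscale variant of the exponential mechanism. Part (i) is the main new tool.

## 3 Existence of solutions and perturbation of the natural residual

Let $\mathcal U$ be a set of pairs $a=(P,x)$ for which
$$F_a(y):=\mathbb E_P[F(x,y,\xi)],\qquad G_a(y,z):=\mathbb E_P[G(x,y,z,\xi)]$$
are well defined.

**Assumption 3.1** *There are $L,\sigma>0$ such that the following hold for every $a\in\mathcal U$.*

*(a) $F_a$ and $G_a$ are continuous, and $\|F_a\|\le L$ on $\mathcal Y$.*

*(b) For all $y,z,z'\in\mathcal Y$ and $t\in[0,1]$,*
$$G_a(y,tz+(1-t)z')-tG_a(y,z)-(1-t)G_a(y,z')\in\mathcal K.$$

*(c) $\sigma\mathcal B_W\subset G_a(y,\mathcal Y)-\mathcal K$ for all $y\in\mathcal Y$.*

Conditions (b) and (c) are the convexity and Slater conditions of [24], with the Slater radius made uniform on $\mathcal U$.

**Assumption 3.2** *For fixed $y,z\in\mathcal Y$, both $F$ and $G$ change by at most $L(\|x-x'\|+\|\xi-\xi'\|)$ when $(x,\xi)$ is replaced by $(x',\xi')$.*

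Define the pseudometric
$$\mathscr D(a,b):=\max\Big\{\sup_{y}\|F_a(y)-F_b(y)\|,\ \sup_{y,z}\|G_a(y,z)-G_b(y,z)\|\Big\}.$$
For a fixed parameter, this is the pseudometric $\mathscr D_H$ of [24]. Under Assumption 3.2,
$$\mathscr D\big((P,x),(Q,x')\big)\le L\big(\|x-x'\|+\mathcal W_1(P,Q)\big). \tag{3.1}$$

The following is a global version of [24, Theorem 3.1 and Proposition 4.1]. We include a proof because we need constants that are independent of dimension.

**Proposition 3.1** *Let Assumption 3.1 hold.*

*(i) For $a,b\in\mathcal U$ and $y,y'\in\mathcal Y$, put $d:=\sup_z\|G_a(y,z)-G_b(y',z)\|$. Then*
$$|r_a(y)-r_b(y')|\le2\|y-y'\|+\|F_a(y)-F_b(y')\|+2\sqrt{(2+L)d/\sigma}.$$

*(ii) Each $r_a$ is continuous and has a zero in $\mathcal Y$.*

*(iii) Put $c_0:=\min\{1/2,\ \sigma/(16(2+L))\}$. If $0<\varepsilon\le1$ and $\mathscr D(a,b)\le c_0\varepsilon^2$, then $|r_a-r_b|\le\varepsilon$ on $\mathcal Y$.*

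**Proof.** The feasible sets $\Gamma,\Gamma'$ for $(a,y)$ and $(b,y')$ are nonempty, compact and convex. They coincide if $d=0$. Otherwise take $z'\in\Gamma'$, and choose $v$ with $\|v\|\le d$ and $G_a(y,z')-v\in\mathcal K$. By (c), some $z_1\in\mathcal Y$ satisfies $G_a(y,z_1)+\sigma v/d\in\mathcal K$. By (b), the point $(\sigma z'+dz_1)/(\sigma+d)$ belongs to $\Gamma$, and it is within $2d/\sigma$ of $z'$. By symmetry, the Hausdorff distance between $\Gamma$ and $\Gamma'$ is at most $2d/\sigma$.

Now put $f=y-F_a(y)$, $f'=y'-F_b(y')$, $z=\Pi_\Gamma(f)$ and $z'=\Pi_{\Gamma'}(f')$. Since $\|f-z\|\le2+L$, the variational inequality for the projection gives
$$\langle f-z,z'-z\rangle\le2(2+L)d/\sigma.$$
Adding the symmetric inequality, we get $\|z-z'\|^2\le\langle f-f',z-z'\rangle+4(2+L)d/\sigma$. Hence
$$\|z-z'\|\le\|f-f'\|+2\sqrt{(2+L)d/\sigma}.$$
This proves (i) and (iii). It also shows that the projection is a continuous self-map of $\mathcal Y$ as a function of $y$, so (ii) follows from Brouwer's theorem. $\square$

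**Example 3.1** Let $\mathcal Y=[-1,1]$, with no further constraint, and let $F(x,y)=4y^3-3y-x$ for $x\in[-2,2]$. Suppose that $y(x)$ is a continuous choice of $\varepsilon$-solutions with $\varepsilon<1/2$. Then $y(-2)<-1/2$ and $y(2)>1/2$. So there are $x_1<x_2$ with $y(x_1)=-1/2$ and $y(x_2)=1/2$. The residual bounds at these points give $|x_1-1|\le\varepsilon$ and $|x_2+1|\le\varepsilon$, which is impossible. Thus randomization cannot be avoided.

## 4 Stability of SQVIP

### 4.1 Upper bounds

**Theorem 4.1** *Let Assumption 3.1 hold and let $0<\varepsilon\le1$. In the following, $C$ depends only on $L$ and $\sigma$.*

*(i) Let Assumption 3.2 hold, fix $p\in[1,2]$, and suppose that the measures in $\mathcal U$ have finite $p$th moments. Then there is an $\varepsilon$-selection such that, for all $(P,x),(Q,x')\in\mathcal U$,*
$$\mathcal W_1(\mu_{(P,x)},\mu_{(Q,x')})\le C\,w(\mathcal Y)\left[\frac{\|x-x'\|}{\varepsilon^2}+\Big(\frac{\mathcal W_p(P,Q)}{\varepsilon^2}\Big)^{p/2}\right]. \tag{4.1}$$

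*(ii) There is an $\varepsilon$-selection with $\mathcal W_1(\mu_a,\mu_b)\le Cm\,\varepsilon^{-2}\mathscr D(a,b)$ for all $a,b\in\mathcal U$.*

**Proof.** For each $a$, let $\ell(a)$ be any exact solution.

Part (i). Put $\delta=c_0\varepsilon^2/(2L)$. To $a=(P,x)$ associate the law $P_a$ of $(x/\delta,\iota(\xi/\delta))$, where $\xi\sim P$ and $\iota$ is Schoenberg's map. For $b=(Q,x')$,
$$\rho(a,b)^2:=\mathcal W_2(P_a,P_b)^2=\big(\|x-x'\|/\delta\big)^2+\big(\mathcal W_p(P,Q)/\delta\big)^p.$$
If $\rho(a,b)\le1$, then (3.1) and $\mathcal W_1\le\mathcal W_p$ give $\mathscr D(a,b)\le c_0\varepsilon^2$. Proposition 3.1(iii) then gives $r_a(\ell(b))\le\varepsilon$. Since $r_a$ is continuous, every smoothing of $\ell$ is an $\varepsilon$-selection. Apply Theorem 2.1(i).

Part (ii). Apply Theorem 2.1(ii) in the same way, with $\rho=\mathscr D/(c_0\varepsilon^2)$. $\square$

If the feasible sets do not depend on $(P,x)$, then $d=0$ in Proposition 3.1(i) whenever $y=y'$. In that case the same proof gives the theorem with $\varepsilon$ in place of $\varepsilon^2$.

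### 4.2 Lower bounds

Fix $h:=1/100$. An *$(M,R)$-frame* is a set of points $\bar y+Ru_i$, $i=0,\dots,M$, where $R>0$ and
$$1-h\le\|u_i\|^2\le1,\qquad|\langle u_i,u_j\rangle|\le h\quad(i\ne j).$$

A *tour* $\pi$ is a directed path that starts at $u_0$ and visits each $u_i$ once. Its last vertex is denoted by $\operatorname{end}(\pi)$. Let $\Xi$ be the finite set of directed graphs on $\{u_0,\dots,u_M\}$ obtained by deleting any set of edges from any tour. The elements of $\Xi$ will be the scenarios.

**Lemma 4.1** *There are $1000$-Lipschitz maps $T_\xi:\mathbb R^m\to\operatorname{conv}\{u_i\}$, $\xi\in\Xi$, with the following properties for every tour $\pi$ and every $u\in\mathbb R^m$.*

*(i) $\|u-T_\pi(u)\|\ge\min\{h/8,\ \|u-\operatorname{end}(\pi)\|\}$.*

*(ii) There is a set of at most three edges of $\pi$ such that $T_\xi(u)=T_\pi(u)$ whenever $\xi\subset\pi$ contains these edges.*

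The construction is in the appendix. For a distribution $P$ on $\Xi$, put $T_P:=\mathbb E_P[T_\xi]$. For $S\in\Xi^N$, let $P_S$ be its empirical measure.

**Lemma 4.2** *Let $M$ exceed a sufficiently large absolute constant, and put $N=\lfloor(\log M)/10\rfloor$. For each $S\in\Xi^N$, let $\nu_S$ be a probability measure concentrated on $\{u:\|u-T_{P_S}(u)\|\le10^{-4}\}$. Then there are $S,S'$ differing in one entry with $\mathcal W_1(\nu_S,\nu_{S'})>10^{-12}$.*

**Proof.** Suppose not. We show that the $\nu_S$ identify the end of a tour from a sample that is too small to determine it.

Fix a tour $\pi$. Let $P$ be the law of the graph obtained by deleting each edge of $\pi$ independently with probability $\delta=10^{-4}$. Lemma 4.1(ii) gives $\|T_P-T_\pi\|\le6\delta$ everywhere. Draw $S=(\xi_1,\dots,\xi_N)$ from $P^N$, and then draw $u$ from $\nu_S$.

The function $H(u,\xi)=T_\xi(u)-T_P(u)$ has norm at most $2$ and is $2000$-Lipschitz in $u$. Thus $\langle H(u,\xi_i),H(u,\xi_j)\rangle$ is $8000$-Lipschitz in $u$. For $i\neq j$, let $S''$ be obtained from $S$ by redrawing entries $i$ and $j$. Drawing $u$ from $\nu_{S''}$ instead of $\nu_S$ changes the expectation of this inner product by at most $16000\cdot10^{-12}$. After the change the expectation is zero, by independence. Therefore
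$$\mathbb E\|T_{P_S}(u)-T_P(u)\|^2\le\frac4N+1.6\cdot10^{-8}\le\frac{(5\delta)^2}4$$
when $N\ge10^8$. With probability at least $3/4$, we then have $\|u-T_\pi(u)\|\le12\delta<h/8$. By Lemma 4.1(i), on this event the vertex nearest to $u$ is $\operatorname{end}(\pi)$.

Now choose $\pi$ uniformly at random. Let $J$ be the number of its edges missing from every $\xi_i$, so that $J$ is binomial with parameters $M$ and $\delta^N$. The union of the $\xi_i$ consists of $J+1$ paths, and all tours containing this union give $S$ the same likelihood. Given $S$, the $J$ paths not containing $u_0$ are therefore in uniformly random order. Hence any guess based on $S$ equals $\operatorname{end}(\pi)$ with probability at most
$$\mathbb E\frac1{\max\{J,1\}}\le\mathbb E\frac2{J+1}\le\frac2{(M+1)\delta^N}\le2M^{-0.07}.$$
For large $M$ this is less than $3/4$, a contradiction. $\square$

**Theorem 4.2** *There is an absolute constant $M_0$ with the following property. Suppose that $\mathcal Y$ contains $\pm e$ for a unit vector $e$, and that $\frac12(\mathcal Y\cap e^\perp)$ contains an $(M,R)$-frame with $M\ge M_0$. Let $0<\varepsilon\le10^{-5}R$.*

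*Then there are two SQVIPs on $\mathcal Y$ that satisfy Assumptions 3.1 and 3.2 with $L=2$ and $\sigma=1/3$. In both, $F=y-e$, the cone $\mathcal K$ is a second-order cone, and $G$ is affine in $z$ and $C$-Lipschitz in $(y,z)$.*

*(i) The first problem has no parameter, and $\mathcal U$ consists of all distributions on a finite set. For every $\varepsilon$-selection there are $P,Q$ with*
$$\mathcal W_1(\mu_P,\mu_Q)\ge cR,\qquad\mathscr D(P,Q)\le\frac{C\varepsilon^2}{\log M},\qquad\mathcal W_p(P,Q)\le\frac{C\varepsilon^2}{(\log M)^{1/p}}\quad(1\le p\le2).$$

*(ii) The second problem has no randomness. For every $\varepsilon$-selection there are $x,x'$ with*
$$\mathcal W_1(\mu_x,\mu_{x'})\ge cR,\qquad\|x-x'\|\le C\varepsilon^2/\sqrt{\log M}.$$

**Proof.** Write vectors as $y=(y_0,y')\in\mathbb R\times e^\perp$, so that $e=(1,0)$. Let $\Delta$ be the convex hull of the frame. Its points have norm at most $1/2$, which forces $R\le1$. Put $\kappa=10^4\varepsilon\le R/10$, and define
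$$\hat y=\Pi_\Delta(y'),\qquad u=\frac{\hat y-\bar y}R,\qquad\phi(y,\xi)=\hat y+\kappa\,(T_\xi(u)-u).$$
Then $\phi(y,\xi)\in\Delta$ and $\|\phi(y,\xi)-\hat y\|\le2\kappa$. Take $\mathcal K=\{(t,v)\in\mathbb R\times e^\perp:t\ge\|v\|\}$ and
$$G(y,z,\xi)=\big(\langle\hat y,z'-\hat y\rangle-z_0,\ \ 4\kappa(z'-\phi(y,\xi))\big).$$

*Verification of the assumptions.* The map $G$ is affine in $z$, and it is $C$-Lipschitz in $(y,z)$ because $\kappa/R\le1/10$. At $z=-e$, its first component is at least $3/4$ and its second has norm at most $1/5$. Since $3/4-1/5>\sqrt2/3$, Assumption 3.1(c) holds with $\sigma=1/3$. Also
$$\|G(y,z,\xi)-G(y,z,\xi')\|\le\varrho:=8\kappa^2 .$$
Identify $\Xi$ with the vertices of a regular simplex of side $\varrho$. Then Assumption 3.2 holds. This defines the first problem.

*The natural residual.* Fix $P$ and $y$, and put
$$\phi=\mathbb E_P[\phi(y,\xi)],\qquad z^*=(\langle\hat y,\phi-\hat y\rangle,\ \phi).$$
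Since $|z_0^*|\le\kappa$ and $(0,2\phi)\in\mathcal Y$, the point $z^*$ lies in $\mathcal Y$. It is feasible because $\mathbb E_P[G(y,z^*,\xi)]=0$.

Let $\lambda=1-z_0^*$. Then $\|\lambda\hat y-\phi\|\le5\kappa/2\le4\kappa\lambda$. Every feasible $z$ satisfies
$$z_0-z_0^*\le\langle\hat y,z'-\phi\rangle-4\kappa\|z'-\phi\|,$$
and hence
$$\langle e-z^*,z-z^*\rangle\le\langle\lambda\hat y-\phi,z'-\phi\rangle-4\kappa\lambda\|z'-\phi\|\le0.$$
So $z^*$ is the projection of $e=y-F(y)$ on the feasible set. As $\phi\in\Delta$,
$$r_P(y)\ge\|y'-\phi\|\ge\|\hat y-\phi\|=\kappa\|u-T_P(u)\|.$$
Thus the $(1/R)$-Lipschitz map $y\mapsto u$ sends $\varepsilon$-solutions to points with $\|u-T_P(u)\|\le10^{-4}$.

Part (i). Apply Lemma 4.2 to the images of the measures $\mu_{P_S}$ under this map. We obtain $S,S'$ differing in one entry with $\mathcal W_1(\mu_{P_S},\mu_{P_{S'}})\ge10^{-12}R$. For such samples, $\mathscr D(P_S,P_{S'})\le\varrho/N$ and $\mathcal W_p(P_S,P_{S'})\le\varrho N^{-1/p}$.

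Part (ii). Let $x$ range over the sphere of radius $\varrho$ in $\mathbb R^\Xi$, and put $P^x(\xi)=(x_\xi/\varrho)^2$. The second problem has the deterministic constraint function $\mathbb E_{P^x}[G(y,z,\xi)]$. By the Cauchy–Schwarz inequality, replacing $x$ by $x'$ changes this function by at most
$$4\kappa^2\sum_\xi|P^x(\xi)-P^{x'}(\xi)|\le\|x-x'\|.$$
The parameter $x=\varrho\sqrt{P_S}$ gives $P^x=P_S$, and changing one entry of $S$ moves it by at most $\varrho\sqrt{2/N}$. The conclusion again follows from Lemma 4.2. $\square$

To apply the theorem to general domains we use the following lemma, which is proved in the appendix.

**Lemma 4.3** *Let $m\ge2$, and let $Z$ be a compact subset of the unit ball of $\mathbb R^m$ with $w(Z)\ge C\log m$, where $C$ is sufficiently large. Then $Z$ contains an $(M,R)$-frame with*
$$M\ge M_0,\qquad R\ge\frac1{6\sqrt m},\qquad R\sqrt{\log M}\ge\frac{c\,w(Z)}{\log m}.$$

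Consider all SQVIPs on $\mathcal Y$ that satisfy Assumptions 3.1 and 3.2 with $L=2$ and $\sigma=1/3$, with finite second moments and arbitrary $n,k,W,\mathcal K,\mathcal U$. Let $\Lambda_2(\mathcal Y,\varepsilon)$ be the infimum of the numbers $\Lambda$ such that each of them has an $\varepsilon$-selection that is $\Lambda$-Lipschitz from $\mathcal W_2(P,Q)+\|x-x'\|$ to $\mathcal W_1$. Define $\Lambda_{\mathscr D}(\mathcal Y,\varepsilon)$ in the same way, using the pseudometric $\mathscr D$ on the data.

**Corollary 4.1** *Let $m$ exceed a sufficiently large absolute constant.*

*(i) If $\mathcal Y$ is the Euclidean unit ball and $\varepsilon\le10^{-6}$, then*
$$\Lambda_2(\mathcal Y,\varepsilon)\asymp\frac{\sqrt m}{\varepsilon^2},\qquad\Lambda_{\mathscr D}(\mathcal Y,\varepsilon)\asymp\frac m{\varepsilon^2}.$$
*Moreover, the factor $w(\mathcal Y)\asymp\sqrt m$ in (4.1) has the optimal order for each $p\in[1,2]$.*

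*(ii) If $\mathcal Y$ is the $\ell_1$ unit ball and $\varepsilon\le10^{-6}$, then $\Lambda_2(\mathcal Y,\varepsilon)\asymp\sqrt{\log m}/\varepsilon^2$.*

*(iii) Suppose that $\mathcal Y$ contains two antipodal unit vectors and $w(\mathcal Y)\ge C\log m$, where $C$ is sufficiently large. For $\varepsilon\le10^{-6}/\sqrt m$,*
$$\frac{c\,w(\mathcal Y)}{\varepsilon^2\log m}\le\Lambda_2(\mathcal Y,\varepsilon)\le\frac{C\,w(\mathcal Y)}{\varepsilon^2}.$$

**Proof.** The upper bounds follow from Theorem 4.1. By Theorem 4.2, a suitable $(M,R)$-frame gives
$$\Lambda_2\ge cR\sqrt{\log M}/\varepsilon^2,\qquad\Lambda_{\mathscr D}\ge cR\,(\log M)/\varepsilon^2.$$
It also shows that the factor in front of the bracket in (4.1) must be at least $cR\sqrt{\log M}$. It remains to exhibit frames.

For (i), take independent normalized random sign vectors in $\mathbb R^{m-1}$. Hoeffding's inequality bounds the probability of $|\langle u_i,u_j\rangle|>h$ by $2\exp(-h^2(m-1)/2)$. A union bound gives a frame with $\bar y=0$, $R=1/2$ and $M+1=\lfloor\exp(h^2(m-1)/4)\rfloor$.

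For (ii), the coordinate vectors give a frame with $R=1/2$ and $M=m-2$.

For (iii), let $\pm e\in\mathcal Y$. If $(y_0,y')\in\mathcal Y$, convexity gives $(0,y'/2)\in\mathcal Y$. Hence $Z=\frac12(\mathcal Y\cap e^\perp)$ has $w(Z)\ge(w(\mathcal Y)-1)/4$, and Lemma 4.3 applies. $\square$

**Remark 4.1** The examples use very large $n$ or $k$. They show optimality among bounds independent of these dimensions, and do not determine the best constant for given small $n$ and $k$.

## 5 Applications

### 5.1 Agreement on an equilibrium from inexact data

Suppose that several agents hold slightly different data and share a random seed. The next result allows them to choose exactly the same point without communicating.

**Theorem 5.1** *Let Assumptions 3.1 and 3.2 hold, with finite second moments, and let $F_a$ and $G_a$ be $L$-Lipschitz in $y$. For $0<\varepsilon\le1$ there are random points $y_a$, $a\in\mathcal U$, on one probability space such that $r_a(y_a)\le\varepsilon$ almost surely and*
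$$\operatorname{Prob}\big(y_{(P,x)}\ne y_{(Q,x')}\big)\le\frac{C\sqrt{m\log(2/\varepsilon)}}{\varepsilon^2}\big(\mathcal W_2(P,Q)+\|x-x'\|\big).$$
*Here $C$ depends only on $L$ and $\sigma$.*

**Proof.** By Proposition 3.1(i), a net $\{y^1,\dots,y^M\}$ of $\mathcal Y$ with mesh $c\varepsilon^2$ contains an $(\varepsilon/2)$-solution for every $a$. We may take $\log M\le Cm\log(2/\varepsilon)$. Let $\ell(a)$ be the coordinate vector of $\mathbb R^M$ indexed by such a point.

Apply Theorem 2.1(i) as in the proof of Theorem 4.1, with $p=2$ and with $\varepsilon/2$ in place of $\varepsilon$. The coordinate vectors have width at most $\sqrt{2\log M}$, and on them $\mathcal W_1$ is $\sqrt2$ times the total variation distance. We obtain distributions $\mu_a$ on the indices of $\varepsilon$-solutions whose total variation distances satisfy the stated bound.

Couple them by correlated sampling [11]. Draw independent uniform pairs $(j,t)\in\{1,\dots,M\}\times[0,1]$, and let $y_a=y^j$ for the first pair with $t<\mu_a(j)$. Two outputs agree if the first pair accepted by either is accepted by both. So they differ with probability at most twice the total variation distance. $\square$

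### 5.2 Mathematical programs with SQVIP constraints

Let $\mathcal X\subset\mathbb R^n$ be compact and let $f$ be continuous on $\mathcal X\times\mathcal Y$. Put
$$\vartheta_P:=\min\{f(x,y):(x,y)\in\mathcal X\times\mathcal Y,\ r_{(P,x)}(y)=0\}.$$
This program is studied in [24] under a Lipschitz homeomorphism condition. If the equilibrium constraint may be violated by $\varepsilon$, stable decisions exist without that condition and with no loss in the objective.

**Theorem 5.2** *Let $\hat{\mathcal P}$ be a set of measures with finite second moments, and let Assumptions 3.1 and 3.2 hold on $\hat{\mathcal P}\times\mathcal X$. For $0<\varepsilon\le1$ there are probability measures $\mu_P$, concentrated on*
$$\{(x,y):r_{(P,x)}(y)\le\varepsilon,\ f(x,y)\le\vartheta_P\},$$
*such that, with $C$ depending only on $L$ and $\sigma$,*
$$\mathcal W_1(\mu_P,\mu_Q)\le\frac{C\,(w(\mathcal X)+w(\mathcal Y))}{\varepsilon^2}\,\mathcal W_2(P,Q)\qquad\forall P,Q\in\hat{\mathcal P}.$$

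**Proof.** By Proposition 3.1 and (3.1), the set $\{(x,y):r_{(Q,x)}(y)\le\varepsilon/2\}$ is nonempty and compact. Let $\ell(Q)$ minimize $f$ over it, and put $\rho=4L\,\mathcal W_2/(c_0\varepsilon^2)$.

If $\rho(P,Q)\le1$, the residuals for $P$ and $Q$ differ by at most $\varepsilon/2$. So $\ell(Q)$ has residual at most $\varepsilon$ for $P$. Moreover, every exactly feasible point for $P$ is admissible in the definition of $\ell(Q)$, whence $f(\ell(Q))\le\vartheta_P$. Apply Theorem 2.1(i) with $Y=\mathcal X\times\mathcal Y$. $\square$

## Appendix

**Proof of Lemma 2.1.** Choose optimal couplings $\pi_{ab}$ of $P_a$ and $P_b$, with $\pi_{ba}$ the transpose of $\pi_{ab}$. Lift the chain to a process $(a_s,\eta_s)$ as follows. Initially $\eta_0\sim P_{a_0}$. At a jump from $a$ to $b$, the point $\eta$ moves according to the conditional law under $\pi_{ab}$.

The lifted process is Markov with bounded rates. It is stationary and reversible, because its jump measure is symmetric. Given the entire path $(a_s)$, each $\eta_s$ has law $P_{a_s}$. Hence
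$$\mathbb E\sup_{s\le t}\rho(a_0,a_s)^2\le\mathbb E\sup_{s\le t}\|\eta_s-\eta_0\|^2.$$

Let $D(a,\eta)$ be the drift of $\eta$, and put
$$M_s=\eta_s-\eta_0-\int_0^sD(a_\tau,\eta_\tau)\,d\tau.$$
This is a martingale whose quadratic variation is the sum of the squared jumps of $\eta$. Thus $\mathbb E\|M_t\|^2=t\sum_{a,b}\beta_{ab}\rho(a,b)^2$.

Let $M'$ be the same martingale for the process reversed at time $t$. By reversibility the drift terms cancel in the identity
$$2(\eta_s-\eta_0)=M_s-M'_t+M'_{t-s},$$
which holds outside the jump times. Doob's inequality bounds the $L^2$ norm of $\sup_s\|\eta_s-\eta_0\|$ by $\frac52(\mathbb E\|M_t\|^2)^{1/2}$. Since $25/4<7$, the lemma follows. $\square$

**Proof of Theorem 2.1.** It suffices to treat finite $\mathcal U$. Indeed, the product over $a\in\mathcal U$ of the spaces of probability measures on $Y_a$ is compact, and each required inequality defines a closed subset of it. The finite case gives the finite intersection property. So let $\mathcal U$ be finite and put $T=\ell(\mathcal U)$. We may assume $|T|\ge2$.

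Part (i). *Step 1: a norm on measures.* Take the partitions of $T$ given by the majorizing measure theorem. For a cell $A\in\mathcal A_j$ with $j\ge1$, let $D_{j,A}$ be the diameter of its parent in $\mathcal A_{j-1}$. Put $D_{0,T}=\operatorname{diam}T$. Define
$$\gamma:=\max_{y\in T}\sum_j2^{j/2}D_{j,A_j(y)},\qquad\|\theta\|_*:=\sum_j\sum_{A\in\mathcal A_j}D_{j,A}|\theta(A)|$$
for signed measures $\theta$ on $T$. Since $\operatorname{diam}T\le\sqrt{2\pi}\,w(T)$, we have $\operatorname{diam}T\le\gamma\le Cw(Y)$.

Pick a point in each cell, and let $f$ be 1-Lipschitz and zero at the point picked in $\mathcal A_0$. Then $|f|\le D_{0,T}$ on $T$. Telescoping $f$ along the cells containing each $y$ gives
$$\Big|\int f\,d\theta\Big|+D_{0,T}|\theta(T)|\le\|\theta\|_*.$$
Consequently, nonnegative measures $\nu,\nu'$ of mass at least $1/2$ satisfy
$$\mathcal W_1\Big(\frac\nu{\nu(T)},\frac{\nu'}{\nu'(T)}\Big)\le2\|\nu-\nu'\|_*.$$
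It therefore suffices to find subprobability measures $\nu_a$ on $Y_a$ such that
$$\nu_a(T)\ge\tfrac12,\qquad\|\nu_a-\nu_b\|_*^2\le504\,\gamma^2\rho(a,b)^2\qquad\forall a,b. \tag{A.1}$$

*Step 2: duality.* The conditions (A.1) are finitely many continuous convex inequalities on a compact convex set. If they had no solution, some nonnegative combination of them would be violated by a positive margin everywhere on that set. We may symmetrize the multipliers of the second family. After a small perturbation and a rescaling, the multipliers of the first family form a positive probability vector.

So fix $q$ and $\beta$ as in Lemma 2.1, and put $E=\sum_{a,b}\beta_{ab}\rho(a,b)^2$. It is enough to find subprobability measures $\nu_a$ on $Y_a$ with
$$\sum_{a,b}\beta_{ab}\|\nu_a-\nu_b\|_*^2+\sum_aq_a\big(1-\nu_a(T)\big)\le\tfrac12+504\,\gamma^2E. \tag{A.2}$$

*Step 3: a heat flow with killing.* Using the chain of Lemma 2.1, define
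$$\nu_a^t(y):=\operatorname{Prob}\big(\ell(a_t)=y,\text{ and }y\in Y_{a_s}\text{ for all }s\le t\ \big|\ a_0=a\big).$$
This is a subprobability measure on $Y_a$. Mass is lost only if $\rho(a_s,a_t)>1$ for some $s\le t$. By time reversal and Lemma 2.1,
$$\sum_aq_a\big(1-\nu_a^t(T)\big)\le7tE. \tag{A.3}$$

For $y\in Y_a$, the quantity $\nu^t_a(y)$ satisfies the backward Kolmogorov equation. For $y\notin Y_a$ it is zero. Thus
$$q_a\frac{d}{dt}\nu_a^t=\sum_b\beta_{ab}(\nu_b^t-\nu_a^t)-\chi_a^t,\qquad\chi_a^t(y):=\mathbb 1_{\{y\notin Y_a\}}\sum_b\beta_{ab}\nu_b^t(y)\ge0. \tag{A.4}$$
Summing over $a$ and $y$, and using the symmetry of $\beta$, we obtain
$$\int_0^\infty\sum_a\chi_a^t(T)\,dt\le1. \tag{A.5}$$

*Step 4: a multiscale entropy.* Put $\delta_j=2^{-2^{j+1}}$. For a subprobability measure $\nu$ on $T$, define
$$\Phi(\nu):=\sum_j\sum_{A\in\mathcal A_j}2^{-j/2}D_{j,A}\int_0^{\nu(A)}\log\frac2{s+\delta_j}\,ds.$$
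The integrand lies in $[0,3\cdot2^j]$. Hence every partial derivative of $\Phi$ lies in $[0,3\gamma]$, and $0\le\Phi\le3\gamma$.

For $s,s'\ge0$ and $\delta>0$ we have $(s-s')\log\frac{s+\delta}{s'+\delta}\ge\frac{(s-s')^2}{s+s'+\delta}$. It follows that
$$\langle\nabla\Phi(\nu)-\nabla\Phi(\nu'),\nu'-\nu\rangle\ge\sum_{j,A}2^{-j/2}D_{j,A}\frac{(\nu(A)-\nu'(A))^2}{\nu(A)+\nu'(A)+\delta_j}.$$
On the other hand,
$$\sum_{j,A}2^{j/2}D_{j,A}\big(\nu(A)+\nu'(A)+\delta_j\big)\le2\gamma+\gamma\sum_{j\ge0}2^{j/2}2^{-2^j}\le3\gamma.$$
The Cauchy–Schwarz inequality now gives
$$\langle\nabla\Phi(\nu)-\nabla\Phi(\nu'),\nu'-\nu\rangle\ge\frac{\|\nu-\nu'\|_*^2}{3\gamma}. \tag{A.6}$$

*Step 5: conclusion.* By (A.4), (A.6) and the symmetry of $\beta$,
$$\frac d{dt}\sum_aq_a\Phi(\nu_a^t)\ge\frac1{6\gamma}\sum_{a,b}\beta_{ab}\|\nu_a^t-\nu_b^t\|_*^2-3\gamma\sum_a\chi_a^t(T).$$
Integrating, and using (A.5) and $0\le\Phi\le3\gamma$, we get
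$$\int_0^\infty\sum_{a,b}\beta_{ab}\|\nu_a^t-\nu_b^t\|_*^2\,dt\le36\gamma^2.$$
So the integrand is at most $1/2$ at some time $t\le72\gamma^2$. At that time, (A.3) yields (A.2).

Part (ii). A set of diameter at most $D$ in $\mathbb R^m$ is covered by $9^m$ balls of radius $D/4$. So there are nested partitions of $T$, starting from $\{T\}$ and ending with singletons, in which each cell at level $j$ has diameter at most $2^{1-j}$ and at most $9^m$ children.

Put $f_A(a)=\min\{\rho(a,b):\ell(b)\in A\}$ and $t_j=1/((j+1)(j+2))$. Starting at $T$, move from a cell $A$ at level $j$ to a child $B$ with probability proportional to $v_B(a)^m$, where
$$v_B(a)=\Big(1-\frac{f_B(a)-f_A(a)}{t_j}\Big)_+.$$
Some child has $v_B(a)=1$, so the normalizer $Z_a=\sum_Bv_B(a)^m$ is at least $1$. Since $f_T=0$ and $\sum_jt_j=1$, the final point lies in $Y_a$. Let $\mu_a$ be its law.

We have $|v_B(a)-v_B(b)|\le2\rho(a,b)/t_j$. Hölder's inequality gives $\sum_Bv_B(a)^{m-1}\le9Z_a$. Hence
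$$\sum_B|v_B(a)^m-v_B(b)^m|\le\frac{36m\,\rho(a,b)}{t_j}\max\{Z_a,Z_b\}.$$
The two transition laws from $A$ therefore differ by at most $36m\rho(a,b)/t_j$ in total variation. Coupling the two descents until they separate gives
$$\mathcal W_1(\mu_a,\mu_b)\le\sum_{j\ge0}2^{1-j}\,\frac{36m\,\rho(a,b)}{t_j}\le Cm\,\rho(a,b).\qquad\square$$

**Proof of Lemma 4.1.** We use a tube construction in the style of [10, 20]. Related fixed point constructions underlie the computational lower bounds in [2, 7].

Let $v_0,\dots,v_l$ be a component path of $\xi$, possibly a single vertex. Put $b_i(t)=(1-|t-i|)_+$ and $\zeta(t)=\sum_ib_i(t)v_i$ for $t\in[0,l]$. Extend $\zeta$ by its endpoint values to all real $t$. It is 2-Lipschitz. The *tube* of the component is the set of points at distance less than $h$ from this curve.

If $\|u-\zeta(t)\|<h$ with $t\in[0,l]$, then
$$|\langle u,v_i\rangle-b_i(t)|<2h, \tag{A.7}$$
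and $|\langle u,v\rangle|<2h$ for each vertex $v$ outside the component. Since some $b_i(t)$ is at least $1/2$, different components have disjoint tubes.

In the tube, define
$$\omega_i(u)=(\langle u,v_i\rangle-2h)_+,\qquad\tau(u)=\frac{\sum_ii\,\omega_i(u)}{\sum_i\omega_i(u)},\qquad s(u)=\frac4h\,d\big(u,\zeta([0,l])\big).$$
By (A.7), $b_i(t)-4h\le\omega_i(u)\le b_i(t)$. So at most two consecutive weights are nonzero, and their sum lies in $[1-8h,1]$. It follows that $\tau$ is locally 2-Lipschitz and that
$$|\tau(u)-t|\le4h,\qquad|\langle u,v_i\rangle-b_i(\tau(u))|\le6h. \tag{A.8}$$

Set $T_\xi=u_0$ outside all tubes. Within a tube, set
$$T_\xi(u)=\begin{cases}\zeta(\tau+1-s),&0\le s\le2,\\(3-s)\,\zeta(\tau-1)+(s-2)\,u_0,&2\le s\le3,\\u_0,&s\ge3.\end{cases}$$
The pieces agree where they meet, and each is locally $804$-Lipschitz. Hence $T_\xi$ is $1000$-Lipschitz on $\mathbb R^m$.

Part (i). A tour has one component, with $v_0=u_0$ and $l=M$. The point $T_\pi(u)$ lies on the curve, except possibly when $2<s<3$ and $\tau>2$. Apart from that case, the displacement is at least $h/8$ whenever $u$ is outside the tube or $s\ge1/2$. Two cases remain.

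Suppose $2<s<3$ and $\tau>2$. Take $i=\lceil\tau-1/3\rceil\ge2$. Then $b_i(\tau)-b_i(\tau-1)\ge1/3$ and $\langle T_\pi(u),v_i\rangle\le b_i(\tau-1)+h$. By (A.8), the displacement is at least $1/3-7h>h/8$.

Suppose $s<1/2$, and put $t'=\tau+1-s\ge\tau+1/2$. If $t'\ge M$, then $T_\pi(u)=\operatorname{end}(\pi)$ and the claim holds. Otherwise take $i=\lfloor\tau+1/8\rfloor$. If $\tau\le i$, then $b_i(\tau)\ge7/8$ and $b_i(t')\le5/8$. If $\tau>i$, then $b_i(\tau)>1/8$ and $b_i(t')\le(b_i(\tau)-1/2)_+$. In both cases $b_i(\tau)-b_i(t')\ge1/8$. By (A.8), the displacement is at least $1/8-7h>h/8$.

Part (ii). If $u$ is outside the tube of $\pi$, it is outside all tubes of every $\xi\subset\pi$, and both maps equal $u_0$. Otherwise consider the edges whose parameter intervals meet $(\tau-1,\tau+1)$. There are at most three. By (A.8), they contain a nearest curve point to $u$ and every vertex with nonzero weight. They also determine $\zeta$ on $[\tau-1,\tau+1]$. If $\xi$ contains them, the formulas for $T_\xi(u)$ and $T_\pi(u)$ agree up to a shift of the index. $\square$

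**Proof of Lemma 4.3.** Let $\exp(H_j)$ be the largest cardinality of a $2^{-j}$-separated subset of $Z$ lying in a ball of radius $2^{1-j}$. By induction, $Z$ is covered by $\exp(H_1+\dots+H_j)$ balls of radius $2^{-j}$. Dudley's bound with $J=\lceil\log_2\sqrt m\rceil$ gives
$$w(Z)\le1+C\sum_{j\le J}2^{-j}\sqrt{H_j}.$$
Hence there are $s\ge1/(2\sqrt m)$ and an $s$-separated set $T\subset Z$, contained in a ball of radius $2s$, such that $H:=\log|T|$ satisfies $s\sqrt H\ge c\,w(Z)/\log m$. By the hypothesis on $w(Z)$, we may assume that $H$ exceeds any prescribed absolute constant.

Put $\lambda=H/(8s^2)$, and let $\bar y\in\mathbb R^m$ maximize
$$\Psi(z)=\sum_{y\in T}\exp(-\lambda\|y-z\|^2).$$
Evaluating at the center of the ball shows that $\Psi(\bar y)\ge\exp(H/2)$. So the probability measure $\nu(y)=\exp(-\lambda\|y-\bar y\|^2)/\Psi(\bar y)$ on $T$ has atoms of mass at most $\exp(-H/2)$.

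The inequality $\Psi(\bar y+v)\le\Psi(\bar y)$ says that $\mathbb E_\nu\exp(2\lambda\langle y-\bar y,v\rangle)\le\exp(\lambda\|v\|^2)$ for all $v$. Chernoff's bound then gives
$$\nu\{y:|\langle y-\bar y,v\rangle|\ge t\}\le2\exp(-\lambda t^2/\|v\|^2). \tag{A.9}$$

Put $R_j=(s/3)(1-h)^{-j/2}$. At most one point of $T$ is within distance $R_0$ of $\bar y$, so the other points carry mass at least $1/2$. Hence, for some $j\ge1$, the shell $R_{j-1}<\|y-\bar y\|\le R_j$ has mass at least $1/(4j^2)$.

Let $R=R_j$. Choose points of $T$ in this shell one at a time. After choosing $y^*$, discard every $y$ with $|\langle y-\bar y,y^*-\bar y\rangle|>hR^2$, which includes $y^*$ itself. By (A.9), each step discards mass at most $2\exp(-\lambda h^2R^2)$. When the shell is exhausted, the chosen points form an $(M,R)$-frame with
$$\log(M+1)\ge\lambda h^2R^2-\log(8j^2)\ge\frac{h^2H(1+hj)}{72}-\log(8j^2)\ge\frac{h^2H}{72},$$
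provided $H$ is large. Since $R\ge s/3$, all three assertions follow. $\square$
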